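\documentclass[conference]{IEEEtran}

\usepackage{amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Pa}{\mathcal{P}}
\newcommand{\vect}[1]{\mathbf{#1}}
\newcommand{\Mf}{\mathcal{M}_{X\rightarrow Y}}
\newcommand{\Mr}{\mathcal{M}_{Y\rightarrow X}}

\begin{document}

\title{\huge{Causal Graph Identification with Unknown Links: Ordinal Nodes, Exponential Families and a Four-Category Threshold}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Observational data determine the direction of an edge between an ordinal variable and a one-parameter exponential family variable when the ordinal mechanism is an ordered logit with a linear predictor. In practice, neither the link nor the form of the predictor is known. This paper removes both assumptions. We prove that the direction is identifiable at every parameter value, with the link, the predictor and the law of the cause all arbitrary, whenever the ordinal variable has at least four categories and the support of the sufficient statistic contains a half-line. Four is the exact threshold: with three categories, every exponential family edge can be reversed. For counts, the four-category result holds generically. Three categories still suffice under an unknown link unless the predictor grows like the logarithm of the sufficient statistic, which settles linear predictors for the standard unbounded families at every parameter value. The results extend to the identification of entire bipartite Directed Acyclic Graphs (DAGs), without faithfulness or a known skeleton.
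\end{abstract}

\section{Introduction}

A causal directed acyclic graph (DAG) records which variables act on which \cite{pearl}. Conditional independence determines it at best up to Markov equivalence, so orienting the remaining edges calls for restrictions on the mechanisms. For continuous variables these restrictions can be nonparametric: additive noise \cite{peters} and post-nonlinear \cite{zhang} models are identifiable outside exceptional cases, although neither the regression function nor the noise law is specified.

The theory for ordinal variables, which are common in epidemiology, rests on a specified link. Ni and Mallick \cite{ni} treated ordinal pairs, and Shaska \emph{et al.}\ \cite{shaska} proved generic identifiability of ordinal--Poisson edges for a given analytic link. Mishra, Wang, Johnson and Mitra \cite{source} introduced the \emph{structured statistical model} (SSM). Their main theorem orients an edge between an ordered logit node with at least three categories and an exponential family node with sufficient statistic $y$, $\log y$ or a power of $y$, generically so in the discrete case. The strongest result we know of is by Mishra and Mitra \cite{mm}. It covers every parameter value, every sufficient statistic and every support with at least three points, and it orients the mixed edges of a given skeleton. It too is stated for the logit link and a linear predictor. Among related models, \cite{bodik} takes exponential families in both directions, \cite{yao} studies mixed additive noise models, and \cite{maeda} allows general threshold mechanisms but relies on genericity conditions.

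The link of an ordinal node is the distribution function of a noise that is never observed. Excluding the ordered logit therefore leaves open that another noise law, or a nonlinear dose--response curve, explains the same data in the opposite direction. We show that with four categories this cannot happen for any of the continuous families considered in \cite{source}.

The proofs in \cite{source} use the closed form of the logistic function, which is unavailable here. We borrow two ideas from measurement theory instead: the cancellation conditions of additive conjoint measurement \cite{luce}, and Levine's use of a group of compositions to decide whether a set of curves can be made parallel \cite{levine}. The main new step is Lemma~\ref{lem:key}, which shows that for an exponential family and four or more categories this group is never commutative.

This paper makes four contributions.
\begin{enumerate}
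\item With at least four categories, we separate the exponential family model in total variation from all cumulative-link models at once (Theorem~\ref{thm:main}).
\item With at least three categories and an unbounded statistic whose support has no large gaps, we show that only a logarithmic predictor can reverse the edge, whatever the link (Theorem~\ref{thm:log}).
\item We identify bipartite DAGs whose ordinal nodes each have their own unknown link (Theorem~\ref{thm:dag}).
\item We construct reversible models for three categories, for bounded statistics and for Poisson counts (Theorem~\ref{thm:conv}). In particular, some cases covered by \cite{mm} for the logit link have no link-free counterpart.
\end{enumerate}

\section{Background}
\label{sec:bg}

Let $\mathcal{G}=(\mathcal{V},\mathcal{E})$ be a DAG on $\mathcal{V}=\{1,\dots,d\}$. Node $i$ carries a variable $X_i$ and has parent set $\Pa(i)$. As in \cite{source}, an SSM assigns to each node a conditional law given $\vect{x}_{\Pa(i)}$, and the joint law is their product. We enlarge both node types.

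\subsection{Ordinal Nodes}
An ordinal node takes values in $\{1,\dots,s_i\}$ and satisfies
\begin{equation}
P(X_i\le x\mid \vect{x}_{\Pa(i)})=F_i\big(\gamma_{i,x}-h_i(\vect{x}_{\Pa(i)})\big)
\label{eq:ord}
\end{equation}
for $1\le x<s_i$. The real cutpoints $\gamma_{i,x}$ increase strictly with $x$. The \emph{link} $F_i:\R\to[0,1]$ is any nondecreasing function, and the \emph{predictor} $h_i$ is any real measurable function. This includes every variable obtained by adding independent noise to a function of the parents and cutting the sum at fixed thresholds. The ordered logit \cite{mccullagh} has logistic $F_i$ and linear $h_i$. We call a link \emph{regular} if it is a continuous, strictly increasing distribution function.

\subsection{Exponential-Family Nodes}
An exponential family node has conditional density
\begin{equation}
\exp\!\big(\eta_i(\vect{x}_{\Pa(i)})\,T_i(x)-a_i(\eta_i(\vect{x}_{\Pa(i)}))\big)
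\label{eq:exp}
\end{equation}
with respect to a $\sigma$-finite base measure $H_i$. Here $T_i$ is a real measurable statistic and $a_i$ is the log-partition function. The natural parameter $\eta_i$ is strictly monotone in each ordinal parent when the other parents are held fixed. A strictly monotone function of a linear predictor, as in \cite{source,mm}, has this property. None of $H_i$, $T_i$, $\eta_i$ need be known, so a root may have any law. We write $S_i\subseteq\R$ for the support of the law of $T_i(X_i)$; it does not depend on the natural parameter.

\section{Identifiability}
\label{sec:id}

\begin{table*}[t]
\centering
\caption{Identifiability under an Unknown Link for the Seven Families of \cite{source}}
\label{tab:fam}
\begin{tabular*}{\textwidth}{@{\extracolsep{\fill}} l l l l l@{}}
\hline
\textbf{Distribution} & $T(y)$ & \textbf{Support} $S$ & \textbf{Any predictor,} $s\ge4$ & \textbf{Affine predictor,} $s\ge3$\\
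\hline
Gaussian (fixed variance) & $y$ & $\R$ & all parameters & all parameters\\
Exponential, Gamma (fixed shape) & $y$ & $[0,\infty)$ & all parameters & all parameters\\
Gamma (fixed rate) & $\log y$ & $\R$ & all parameters & all parameters\\
Poisson, Pascal & $y$ & $\{0,1,\dots\}$ & almost all $(\boldsymbol{\pi},\boldsymbol{\eta})$ & all parameters\\
Binomial & $y$ & $\{0,\dots,m\}$ & fails for weak edges & fails for weak edges\\
\hline
\end{tabular*}
\end{table*}

Consider first a single edge between $X\in\{1,\dots,s\}$ and $Y$. The \emph{forward} class $\Mf$ consists of the laws
\begin{equation}
P(X=x,\,Y\in dy)=\pi_x\,e^{\eta_xT(y)-a(\eta_x)}H(dy),
\label{eq:fwd}
\end{equation}
with all $\pi_x>0$ and $\eta_1,\dots,\eta_s$ strictly monotone. The \emph{reverse} class $\Mr$ consists of the laws for which, almost surely,
\begin{equation}
P(X\le x\mid Y)=F\big(\gamma_x-h(Y)\big),\qquad 1\le x<s,
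\label{eq:rev}
\end{equation}
for some link, predictor and cutpoints. The law of $Y$ in \eqref{eq:rev} is unrestricted. A forward law is \emph{reversible} if it lies in $\Mr$.

For a forward law, let $S$ be the support of $T(Y)$, and put
\[
c_x=\pi_xe^{-a(\eta_x)},\quad z_x(t)=c_xe^{\eta_xt},\quad Z_x=\textstyle\sum_{u\le x}z_u .
\]
By Bayes' rule, as in \cite[Lemma~1]{source}, the conditional probabilities of $X=x$ and $X\le x$ given $Y=y$ are
\[
q_x(t)=z_x(t)/Z_s(t),\qquad A_x(t)=Z_x(t)/Z_s(t),
\]
evaluated at $t=T(y)$. The main theorem concerns the following forward laws.

\begin{assumption}
\label{asm:main}
$s\ge4$, and at least one of the following holds: (i) $S$ contains a half-line; (ii) $S$ contains an interval $J$ with $\sup_Jq_1+\sup_Jq_s>1$; (iii) $S$ contains an infinite arithmetic progression, and $(\boldsymbol{\pi},\boldsymbol{\eta})$ avoids the Lebesgue-null set of Lemma~\ref{lem:lattice}.
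\end{assumption}

Two symmetries simplify the proofs. Replacing $(T,\boldsymbol{\eta})$ by $(-T,-\boldsymbol{\eta})$ does not change the law. Replacing $X$ by $s+1-X$ preserves both classes; in \eqref{eq:rev}, use the link $1-F(-v)$, the predictor $-h$ and the cutpoints $-\gamma_{s-x}$. We therefore take $\eta_1<\dots<\eta_s$, and in case (iii) we take the progression to be increasing. Write
\begin{align*}
\Delta_x&=\eta_x-\eta_{x-1}, & m_x&=\eta_s-\eta_x,\\
b_x&=\log(c_s/c_x), & N_x&=\log(Z_x/z_x).
\end{align*}
Then $N_1=0$, each $N_x(t)\to0$ as $t\to\infty$, and
\begin{equation}
-\log A_x(t)=m_xt+b_x+N_s(t)-N_x(t).
\label{eq:logA}
\end{equation}

\begin{lem}
\label{lem:maps}
For $x<s$, $A_x$ is a decreasing real-analytic diffeomorphism from $\R$ onto $(0,1)$. For $i<j<s$, the map $\varphi_{i,j}=A_j^{-1}\circ A_i$ is an increasing real-analytic bijection of $\R$ with $\varphi_{i,j}(t)>t$. As $t\to\infty$,
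\begin{equation}
\varphi_{i,j}(t)=\frac{m_it+b_i-b_j}{m_j}+o(1).
\label{eq:phi}
\end{equation}
\end{lem}
\begin{proof}
The derivative $(\log Z_x)'$ is the mean of $\eta_1,\dots,\eta_x$ with weights $z_1,\dots,z_x$. It increases strictly with $x$, so $(\log A_x)'<0$. The limits of $A_x$ at $-\infty$ and $+\infty$ are $1$ and $0$. Since $A_i<A_j$, we have $\varphi_{i,j}(t)>t$. Applying \eqref{eq:logA} to both sides of $A_j(\varphi_{i,j}(t))=A_i(t)$ gives \eqref{eq:phi}.
\end{proof}

Note that $\varphi_{j,k}\circ\varphi_{i,j}=\varphi_{i,k}$. In a reverse model, $\varphi_{i,j}$ would correspond to adding $\gamma_j-\gamma_i$ to the predictor, and additions commute. The next definition turns this idea into strict inequalities, so that no regularity of $F$ or $h$ is needed.

Let $f,g:\R\to\R$ be continuous and increasing. A \emph{witness} for $(f,g)$ is a point $(t_0,t_1,t_2,t_3)$ at which the four numbers
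\begin{equation}
t_1-f(t_0),\ \ t_3-g(t_1),\ \ g(t_0)-t_2,\ \ f(t_2)-t_3
\label{eq:wit}
\end{equation}
are all positive or all negative. Witnesses form an open set. If $t_3$ lies strictly between $g(f(t_0))$ and $f(g(t_0))$, then
\begin{equation}
\big(t_0,\ f(t_0)+\epsilon,\ g(t_0)-\epsilon,\ t_3\big)
\label{eq:make}
\end{equation}
is a witness for all small $\epsilon$ with the sign of $t_3-g(f(t_0))$.

\begin{lem}
\label{lem:wit}
Let $P$ be a forward law. If $S^4$ contains a witness for $(\varphi_{i,j},\varphi_{j,k})$, for some $i<j<k<s$, then $P$ has positive total variation distance from $\Mr$.
\end{lem}
\begin{proof}
Suppose $Q_n\in\Mr$ and $\mathrm{TV}(P,Q_n)\to0$. Let $G_{n,x}(y)=F_n(\gamma_{n,x}-h_n(y))\in[0,1]$ represent $Q_n$ as in \eqref{eq:rev}. For every measurable set $B$, both $\int_BG_{n,x}\,dP_Y$ and $\int_BA_x(T)\,dP_Y$ are within $\mathrm{TV}(P,Q_n)$ of $Q_n(X\le x,Y\in B)$. Hence $G_{n,x}\to A_x(T)$ in $L^1(P_Y)$. Along a subsequence, the convergence holds for all $x$ on a set of $P_Y$-probability one.

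Every neighborhood of a point of $S$ has positive probability. We can therefore choose $y_0,\dots,y_3$ in this set so that the values $t_l=T(y_l)$ form a witness. If the numbers \eqref{eq:wit} are positive, then
\begin{align*}
A_j(t_1)&<A_i(t_0), & A_k(t_3)&<A_j(t_1),\\
A_j(t_0)&<A_k(t_2), & A_i(t_2)&<A_j(t_3).
\end{align*}
For some $n$ the same inequalities hold with $G_{n,x}(y_l)$ in place of $A_x(t_l)$. Write $u_l=h_n(y_l)$ and $\gamma_x=\gamma_{n,x}$. Since $F_n$ is nondecreasing,
\begin{align*}
\gamma_j-u_1&<\gamma_i-u_0, & \gamma_k-u_3&<\gamma_j-u_1,\\
\gamma_j-u_0&<\gamma_k-u_2, & \gamma_i-u_2&<\gamma_j-u_3.
\end{align*}
The left sides and the right sides have the same sum, a contradiction. If the numbers \eqref{eq:wit} are negative, reverse every inequality.
\end{proof}

\begin{lem}
\label{lem:key}
Let $s\ge4$. For all $c_1,\dots,c_s>0$ and all $\eta_1<\dots<\eta_s$, there is $j\in\{2,\dots,s-2\}$ such that $\varphi_{1,j}$ and $\varphi_{j,s-1}$ do not commute.
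\end{lem}
\begin{proof}
Put $k=s-1\ge3$ and suppose all these pairs commute. Steps 1--3 deduce $\Delta_2<\Delta_s$, and Step 4 deduces the opposite inequality.

\emph{Step 1: the constants.} Translating $t$ by $t_*$ replaces $c_x$ by $c_xe^{\eta_xt_*}$ and conjugates all the maps $\varphi_{i,j}$ by one translation. A common factor in the $c_x$ has no effect. So we may assume $c_1=c_2=C$ and $c_s=1$. Let $B_x=\log C-\log A_x$. For $2\le j\le k$ define
\begin{align*}
\mu_j&=m_j/m_1\in(0,1), & \beta_j&=\log(C/c_j),\\
E_j&=N_j-(1-\mu_j)N_s, & \varepsilon_j&=E_j\circ B_1^{-1}.
\end{align*}
By \eqref{eq:logA}, $B_1(t)=m_1t+N_s(t)$ and $B_j=\mu_jB_1+\beta_j-E_j$. Thus the bijection $R_j=B_j\circ B_1^{-1}$ of $(\log C,\infty)$ satisfies
\[
R_j(v)=\mu_jv+\beta_j-\varepsilon_j(v),
\]
where $\varepsilon_j(v)\to0$ as $v\to\infty$.

We have $R_j=B_1\circ\varphi_{1,j}^{-1}\circ B_1^{-1}$, and $\varphi_{1,j}$ commutes with $\varphi_{1,k}=\varphi_{j,k}\circ\varphi_{1,j}$ for $j<k$. So each $R_j$ commutes with $R_k$. Letting $v\to\infty$ gives $\beta_j(1-\mu_k)=\beta_k(1-\mu_j)$. Since $\beta_2=0$, we get $\beta_k=0$, and then $\beta_j=0$ for all $j$. Hence
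\begin{equation}
c_1=\dots=c_k=C,
\label{eq:c}
\end{equation}
and $R_2\circ R_k=R_k\circ R_2$ becomes
\begin{equation}
\varepsilon_2(R_k(v))-\mu_k\varepsilon_2(v)=\varepsilon_k(R_2(v))-\mu_2\varepsilon_k(v).
\label{eq:comm}
\end{equation}

\emph{Step 2: the leading corrections.} Since $\eta_j=\mu_j\eta_1+(1-\mu_j)\eta_s$, the function $E_j$ differs by a constant from
\[
\log(Z_j/z_1)-(1-\mu_j)\log(Z_s/z_1).
\]
This is asymptotic to $\mu_je^{\Delta_2t}$ as $t\to-\infty$. So $E_j$ is nonconstant and, being analytic, does not vanish on a half-line.

For large $t$, expanding the logarithms writes $E_j$ as an absolutely convergent series of terms $\kappa e^{-\rho t}$. Each $\rho>0$ is a nonnegative integer combination of $\Delta_2,\dots,\Delta_s$, so only finitely many exponents lie below any bound. The series thus has a first nonzero term:
\[
E_j(t)\sim\kappa_je^{-\rho_jt}\quad(t\to\infty),\qquad\kappa_j\ne0,\ \rho_j>0 .
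\]
Now $B_1^{-1}(v)=v/m_1+o(1)$ and $R_j(v)=\mu_jv+o(1)$ with $\mu_j<1$. The first term therefore dominates on each side of \eqref{eq:comm}. The two sides are asymptotic to $\kappa_2e^{-\rho_2\mu_kv/m_1}$ and $\kappa_ke^{-\rho_k\mu_2v/m_1}$, so
\begin{equation}
\kappa_2=\kappa_k,\qquad \rho_2/\rho_k=m_2/m_k>1 .
\label{eq:match}
\end{equation}

\emph{Step 3: comparison.} Put $\xi=e^{-\Delta_st}$, $\zeta=e^{-\Delta_kt}$ and $\theta_j=(1-\mu_j)C$, so that $0<\theta_2<\theta_k$. By \eqref{eq:c}, $N_2=\log(1+e^{-\Delta_2t})$, $N_k\sim\zeta$ and $N_s=\log(1+C\xi e^{N_k})$. Hence
\begin{align}
E_2&=e^{-\Delta_2t}(1+o(1))-\theta_2\xi(1+o(1)),\label{eq:E2}\\
E_k&=\zeta(1+o(1))-\theta_k\xi(1+o(1)).\label{eq:Ek}
\end{align}

Assume $\Delta_2\ge\Delta_s$. Suppose first that $\Delta_2>\Delta_s$ or $\theta_2\ne1$. Then \eqref{eq:E2} gives $\rho_2=\Delta_s$ and $\kappa_2\in\{-\theta_2,1-\theta_2\}$, so $\kappa_2<1$. By \eqref{eq:match}, $\rho_k<\Delta_s$. By \eqref{eq:Ek}, this forces $\Delta_k<\Delta_s$ and $\kappa_k=1$, contradicting $\kappa_2=\kappa_k$.

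It remains to treat $\Delta_2=\Delta_s$ and $\theta_2=1$, where the leading terms of \eqref{eq:E2} cancel. Here $\theta_k>1$. Also $1-\mu_2=\Delta_2/m_1$ and $m_1\ge\Delta_2+\Delta_k+\Delta_s$, so
\[
C=m_1/\Delta_s\ge2+\Delta_k/\Delta_s .
\]
Expanding to second order,
\begin{align*}
E_2&=\log(1+\xi)-C^{-1}\log(1+C\xi e^{N_k})\\
&=\tfrac12(C-1)\xi^2(1+o(1))-\xi\zeta(1+o(1)).
\end{align*}
Each of the three possible cases contradicts \eqref{eq:match}.
\begin{itemize}
\item If $\Delta_k<\Delta_s$, then $\kappa_2=-1$ and $\kappa_k=1$.
\item If $\Delta_k>\Delta_s$, then $\kappa_2=(C-1)/2>0$ and $\kappa_k=-\theta_k<0$.
\item If $\Delta_k=\Delta_s$, then $\kappa_k=1-\theta_k<0$, $\rho_k=\Delta_s$, $C\ge3$ and $E_2=\frac12(C-3)\xi^2+o(\xi^2)$. For $C>3$ we get $\kappa_2>0$. For $C=3$ we get $\rho_2/\rho_k>2$, while $m_2/m_k=(m_1-\Delta_2)/\Delta_s=2$.
\end{itemize}
Hence $\Delta_2<\Delta_s$.

\emph{Step 4: reflection.} The parameters $\tilde c_x=c_{s+1-x}$ and $\tilde\eta_x=-\eta_{s+1-x}$ are again admissible, and $\tilde A_x(t)=1-A_{s-x}(-t)$. Therefore $\tilde\varphi_{i,j}(t)=-\varphi_{s-j,s-i}^{-1}(-t)$. The reflection $t\mapsto-t$ thus conjugates the pair $(\tilde\varphi_{1,j},\tilde\varphi_{j,s-1})$ to $(\varphi_{s-j,s-1}^{-1},\varphi_{1,s-j}^{-1})$, which commutes for $2\le j\le s-2$. Steps 1--3 apply and give $\tilde\Delta_2<\tilde\Delta_s$. This says $\Delta_s<\Delta_2$, a contradiction.
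\end{proof}

For counts, a witness has to lie on a lattice.

\begin{lem}
\label{lem:lattice}
Let $s\ge4$ and $S\supseteq\{\sigma+\tau n:n=0,1,\dots\}$ with $\tau>0$. Put $\lambda=m_1/m_2$ and $\lambda'=m_2/m_3$. Suppose that the points $(\eta_x,\log c_x)$, $x=1,2,3$, are not collinear, and that $1,\lambda,\lambda',\lambda\lambda'$ are linearly independent over $\mathbb{Q}$. Then $S^4$ contains a witness for $(\varphi_{1,2},\varphi_{2,3})$. For given $(H,T)$, these two conditions fail only on a Lebesgue-null set of $(\boldsymbol{\pi},\boldsymbol{\eta})$.
\end{lem}
\begin{proof}
Let $f_0,g_0$ be the affine asymptotes \eqref{eq:phi} of $\varphi_{1,2},\varphi_{2,3}$. Their slopes are $\lambda,\lambda'>1$. Their unique fixed points, $\log(c_1/c_2)/\Delta_2$ and $\log(c_2/c_3)/\Delta_3$, differ by non-collinearity. So they do not commute, and the constant $f_0\circ g_0-g_0\circ f_0$ is nonzero. By \eqref{eq:make}, $(f_0,g_0)$ has a witness with $t_0=\sigma$.

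Adding $n\tau(1,\lambda,\lambda',\lambda\lambda')$ to this witness leaves the four numbers \eqref{eq:wit} unchanged. By Kronecker's theorem \cite[Ch.~XXIII]{hardy}, rational independence makes the sequence $n(\lambda,\lambda',\lambda\lambda')$, $n\ge1$, dense in $(\R/\mathbb{Z})^3$. So along some sequence $n\to\infty$, each coordinate of the shifted witness is within $o(1)$ of a term of the progression. By \eqref{eq:phi}, these terms eventually form a witness for $(\varphi_{1,2},\varphi_{2,3})$.

For fixed $\boldsymbol{\eta}$, collinearity is a nontrivial affine equation in $\log(\pi_2/\pi_1)$ and $\log(\pi_3/\pi_1)$. A rational dependence is a linear relation among the distinct monomials $m_2m_3$, $m_1m_3$, $m_2^2$, $m_1m_2$, hence one of countably many nontrivial polynomial equations in $\boldsymbol{\eta}$. Both exceptional sets are null.
\end{proof}

We can now prove the main result. Each part restricts only the model that generates the data, and leaves the competing model free.

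\begin{thm}
\label{thm:main}
(a) Every forward law $P$ satisfying Assumption~\ref{asm:main} has
\[
\inf_{Q\in\Mr}\mathrm{TV}(P,Q)>0 .
\]
In particular, no link, predictor and cutpoints reverse it.

(b) Let $Q$ satisfy \eqref{eq:rev} with $s\ge4$ and a regular link. If the support of $h(Y)$ contains an interval longer than $\gamma_{s-1}-\gamma_1$, then $Q$ is not of the form \eqref{eq:fwd} for any $H$, $T$, $\boldsymbol{\pi}$ and strictly monotone $\boldsymbol{\eta}$.
\end{thm}
\begin{proof}
(a) Case (iii) follows from Lemmas~\ref{lem:wit} and~\ref{lem:lattice}. Case (i) implies case (ii), because $q_1,q_s>0$, with $q_1\to1$ at $-\infty$ and $q_s\to1$ at $+\infty$.

In case (ii), $J$ is not a single point, so by continuity we may take it open. There are $t,t'\in J$ with $A_1(t)>1-q_s(t')=A_{s-1}(t')$, which gives $t<\varphi_{1,s-1}(t)<t'$. Hence the open set $U=\{t\in J:\varphi_{1,s-1}(t)\in J\}$ is nonempty.

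Take $f=\varphi_{1,j}$ and $g=\varphi_{j,s-1}$ from Lemma~\ref{lem:key}. The function $f\circ g-g\circ f$ is analytic on $\R$ and not identically zero, so it is nonzero at some $t_0\in U$. Both $f(t_0)$ and $g(t_0)$ lie between $t_0$ and $g(f(t_0))=\varphi_{1,s-1}(t_0)$, hence in $J$. With $t_3$ close to $g(f(t_0))$ and $\epsilon$ small, \eqref{eq:make} is a witness in $J^4$. Lemma~\ref{lem:wit} applies.

(b) Suppose $Q$ is also a forward law. Then $T(Y)=\psi(h(Y))$ almost surely, where $\psi(u)=A_1^{-1}(F(\gamma_1-u))$ is an increasing homeomorphism of $\R$. Let $[u,u']$ lie in the support of $h(Y)$, with $u'-u>\gamma_{s-1}-\gamma_1$. Then $J=\psi([u,u'])\subseteq S$, and by continuity $A_x(\psi(v))=F(\gamma_x-v)$ for all $x<s$ and $v\in[u,u']$. Thus
\begin{align*}
&q_1(\psi(u))+q_s(\psi(u'))\\
&\qquad=F(\gamma_1-u)+1-F(\gamma_{s-1}-u')>1 .
\end{align*}
So $Q$ satisfies Assumption~\ref{asm:main}(ii), contradicting (a).
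\end{proof}

A weak restriction on the predictor recovers three categories and removes the genericity for counts. Call $(H,T)$ \emph{moderate} if $Y$ is real, its support contains all large integers, and $T$ is eventually continuous and increasing, with $T(n)\to\infty$ and $T(n+1)/T(n)\to1$. This covers $T(y)=y$, $\log y$ and $y^p$ with $p>0$, both for counts and for continuous variables whose support contains some $(b,\infty)$.

\begin{thm}
\label{thm:log}
Let $s\ge3$, and let $P$ be a forward law with $\operatorname{dist}(t,S)=o(t)$ as $t\to+\infty$. If $P$ satisfies \eqref{eq:rev} for some link, then there are a constant $\ell\ne0$ and a set $\mathcal{Y}_0$ of probability one such that
\[
h(y)\sim\ell\,\log T(y)\qquad\text{as }T(y)\to\infty,\ y\in\mathcal{Y}_0 .
\]
In particular, if $(H,T)$ is moderate, then $P$ cannot be reversed with an affine predictor, for any link and at any parameter value.
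\end{thm}
\begin{proof}
Reversing the categories only changes the sign of $h$, so let $\boldsymbol{\eta}$ be increasing. Let $\mathcal{Y}_0$ be the set where $A_x(T(y))=F(\gamma_x-h(y))$ for $x=1,2$, and put $\delta=\gamma_2-\gamma_1$. Since $F$ is nondecreasing, for $y,y'\in\mathcal{Y}_0$ we have
\begin{align*}
T(y')>T(y)&\ \Rightarrow\ h(y')>h(y),\\
T(y')>\varphi_{1,2}(T(y))&\ \Rightarrow\ h(y')>h(y)+\delta,\\
T(y')<\varphi_{1,2}(T(y))&\ \Rightarrow\ h(y')<h(y)+\delta .
\end{align*}
By \eqref{eq:phi}, $\varphi_{1,2}(t)/t\to\lambda=m_1/m_2>1$.

The closure of $T(\mathcal{Y}_0)$ contains $S$. So for each $r>1$ we can choose $y_n\in\mathcal{Y}_0$ recursively with $T(y_n)$ increasing strictly to $\infty$ and $T(y_{n+1})/T(y_n)\to r$. If $y\in\mathcal{Y}_0$ and $T(y_n)<T(y)\le T(y_{n+1})$, then $\log T(y)\sim n\log r$ and $h(y_n)<h(y)<h(y_{n+2})$.

For $r>\lambda$, eventually $h(y_{n+1})-h(y_n)>\delta$, which gives $\liminf h/\log T\ge\delta/\log r$. For $r<\lambda$, eventually $h(y_{n+1})-h(y_n)<\delta$, which gives $\limsup h/\log T\le\delta/\log r$. Letting $r\to\lambda$ proves the claim with $\ell=\delta/\log\lambda$.

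If $(H,T)$ is moderate, then $T(n)\in S$ for large $n$, so $\operatorname{dist}(t,S)=o(t)$. Moreover $\log T(y)=o(y)$. As $y\to\infty$ in $\mathcal{Y}_0$, the predictor is therefore unbounded and $o(y)$, so it is not affine.
\end{proof}

Table~\ref{tab:fam} applies these theorems to the families of \cite{source}. Its last row is Theorem~\ref{thm:conv}(b) below.

\section{Identifiability for Mixed DAG Discovery}
\label{sec:dag}

Fix a partition $\mathcal{V}=\mathcal{V}_{\operatorname{ord}}\cup\mathcal{V}_{\operatorname{exp}}$ into node types. A DAG is \emph{bipartite} if every edge joins nodes of different types; these are the graphs that the algorithms of \cite{source} search over. We compare two SSMs that may differ in their graphs and in every ingredient of \eqref{eq:ord} and \eqref{eq:exp}.

\begin{assumption}
\label{asm:dag}
In both SSMs, every ordinal category has positive probability at all parent values, and no conditional agrees almost surely with one that omits a parent (causal minimality). For each $i\in\mathcal{V}_{\operatorname{ord}}$ and $j\in\mathcal{V}_{\operatorname{exp}}$, one of the following holds in both SSMs: (A) $s_i\ge4$ and $S_j$ contains a half-line; (B) $s_i\ge3$, $(H_j,T_j)$ is moderate, and $h_i$ is affine in $x_j$ when its other arguments are fixed.
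\end{assumption}

\begin{thm}
\label{thm:dag}
Suppose two SSMs with DAGs $\mathcal{G}$ and $\mathcal{G}'$ satisfy Assumption~\ref{asm:dag} and have the same joint law. If $\mathcal{G}\ne\mathcal{G}'$, then two nodes of the same type are adjacent in both graphs with opposite orientations. In particular, if $\mathcal{G}$ is bipartite, then $\mathcal{G}'=\mathcal{G}$.
\end{thm}
\begin{proof}
We follow the reduction to a single edge of Peters \emph{et al.}\ \cite{peters}; primes refer to the second SSM. By positivity, the joint law is equivalent to the product of its marginals. We write the conditionals as positive densities $p_i,p_i'$ with respect to these marginals. If $p_i$ agrees almost everywhere with a function of $(x_i,\vect{x}_B)$, then by Fubini's theorem it agrees with a function of $(x_i,\vect{x}_{B\cap\Pa(i)})$, and minimality gives $\Pa(i)\subseteq B$. The same holds for $p_i'$.

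Let $i$ be a sink of $\mathcal{G}$, so that $p_i$ is the density of $X_i$ given all other variables. If $i$ is also a sink of $\mathcal{G}'$, then $p_i=p_i'$ almost everywhere and $\Pa(i)=\Pa'(i)$. Deleting $i$ then leaves two SSMs with the same law and different graphs. Repeating this, we may assume that $i$ has a child in $\mathcal{G}'$.

Fix a topological order of $\mathcal{G}'$. Let $j$ be the last child of $i$ in this order, let $W$ consist of $j$ and all earlier nodes, and put $K=W\setminus\{i,j\}$. The density of $X_j$ given $(X_i,\vect{x}_K)$ is $p_j'$. The density of $X_i$ given all other variables is proportional to $p_i'$ times the factors $p_c'$ of the children $c$ of $i$ in $\mathcal{G}'$, so it involves only nodes of $W$. Hence $\Pa(i)\subseteq W$, and the density of $X_i$ given $(X_j,\vect{x}_K)$ is $p_i$.

If $j\notin\Pa(i)$, then $X_i$ and $X_j$ are independent given $\vect{x}_K$. Then $p_j'$ does not depend on $x_i$, contrary to minimality. So $j\to i$ in $\mathcal{G}$ and $i\to j$ in $\mathcal{G}'$.

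Suppose $i$ and $j$ have different types. Call the ordinal variable $X$ and the other $Y$. For almost every $\vect{x}_K$, the conditional law of $(X,Y)$ has a positive density. One of $p_i,p_j'$ shows that it has the form \eqref{eq:fwd}, with the base measure and statistic of that node. The other shows that it has the form \eqref{eq:rev}. This contradicts Theorem~\ref{thm:main}(a) in case (A), and Theorem~\ref{thm:log} in case (B).
\end{proof}

\section{Counterexamples and Discussion}
\label{sec:conv}

The following constructions show why the hypotheses of Section~\ref{sec:id} are needed. Write $\Pi_x=\pi_1+\dots+\pi_x$.

\begin{thm}
\label{thm:conv}
A forward law is reversible, with a regular link, in each of the following cases.

(a) $s\in\{2,3\}$.

(b) $S$ has finite diameter $L$, and $e^{2L|\eta_s-\eta_1|}<\Pi_{x+1}/\Pi_x$ for $1\le x\le s-2$. One can take $h=\pm T$.

(c) $Y$ given $X=x$ is Poisson with mean $e^{wx}$, where $w\ge s\log2$, and $\pi_x\propto\exp(e^{wx}+wx/s)$. One can take $h(y)=\log(sy+1)$.
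\end{thm}
\begin{proof}
Take $\boldsymbol{\eta}$ increasing, changing the sign of $T$ if necessary.

(a) For $s=2$, use $h=T$, $\gamma_1=0$ and $F(v)=A_1(-v)$. For $s=3$, put $\varphi=\varphi_{1,2}$. We solve Abel's equation $u(\varphi(t))=u(t)+1$ in the classical way \cite{kuczma}. Since $\varphi(t)>t$, the iterates $\varphi^n(0)$ tend to $\pm\infty$ as $n\to\pm\infty$. Setting $u(\varphi^n(t))=n+t/\varphi(0)$ for $0\le t<\varphi(0)$ and $n\in\mathbb{Z}$ defines an increasing homeomorphism of $\R$ that solves the equation. Take $h=u\circ T$, $(\gamma_1,\gamma_2)=(0,1)$ and $F(v)=A_1(u^{-1}(-v))$. Then $F(-u(t))=A_1(t)$ and $F(1-u(t))=A_1(\varphi^{-1}(t))=A_2(t)$.

(b) Let $I=[\min S,\max S]$ and $D=L(\eta_s-\eta_1)$. The log-ratio of the densities of $Y$ under any two categories is affine in $T$, with slope at most $\eta_s-\eta_1$ in absolute value. It vanishes somewhere on $I$, since both densities integrate to one, so it is bounded by $D$ in absolute value on $I$. Hence $e^{-D}\Pi_x\le A_x\le e^{D}\Pi_x$ on $I$, and $\max_IA_x<\min_IA_{x+1}$ for $x\le s-2$.

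Put $\gamma_x=x(L+1)$ and $F(\gamma_x-t)=A_x(t)$ for $t\in I$. This defines a continuous, strictly increasing function with values in $(0,1)$ on a union of $s-1$ disjoint compact intervals. It extends to a regular link.

(c) Here $z_x(y)\propto\omega^x$ with $\omega=e^{w(y+1/s)}\ge2$, so $A_x(y)=(\omega^x-1)/(\omega^s-1)$. For $1\le x<s$, put $n(x,y)=(s-x)(sy+1)$. Then
\[
-\log A_x(y)=\frac ws\,n(x,y)+\log\frac{1-\omega^{-s}}{1-\omega^{-x}} .
\]
The last term lies in $(0,\log2)\subseteq(0,w/s)$. The positive integer $n(x,y)$ determines $x$ through its residue modulo $s$, and then $y$. So $A_x(y)$ is a strictly decreasing function of $n(x,y)$ that tends to $0$. With $\gamma_x=-\log(s-x)$ we have $\gamma_x-h(y)=-\log n(x,y)$. Define $F(-\log n(x,y))=A_x(y)$ on this discrete set and interpolate to a regular link.
\end{proof}

Part (a) shows that four categories are necessary in Theorem~\ref{thm:main}. If $u(T(Y))$ is taken as the observed variable, the predictor in (a) becomes linear, so the growth condition on $T$ in the last claim of Theorem~\ref{thm:log} cannot be dropped. In part (b), $\sup_Iq_1+\sup_Iq_s\ge\pi_1+\pi_s$, which can be arbitrarily close to one with $S=I$. Hence the constant $1$ in Assumption~\ref{asm:main}(ii) cannot be lowered, for any $s$. Part (c) shows that the logarithmic predictor of Theorem~\ref{thm:log} occurs for every $s$, and that Assumption~\ref{asm:main}(iii) needs an exceptional set. Equally spaced natural parameters lie in the null set of Lemma~\ref{lem:lattice}; for counts with such parameters, the guarantee is that of Theorem~\ref{thm:log}.

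Finally, \cite{source} requires the law of $Y$ under the reverse model to belong to the same known family, with some parameter $\eta$. Under that requirement, equality of the two marginals of $Y$ gives $\sum_xc_xe^{(\eta_x-\eta)t}=e^{-a(\eta)}$ on $S$. The left side is strictly convex, so this is impossible once $S$ has three points, whatever the link and including the binomial case. That argument depends entirely on the assumed law of the cause. We have left this law free, as \cite{mm} does, and the conditioning step in Theorem~\ref{thm:dag} uses that freedom.

\section{Conclusions}
\label{sec:conc}
The orientation of an ordinal--exponential family edge does not require the logit link or a linear predictor. When the support of the sufficient statistic contains a half-line, four categories separate every forward law from all cumulative-link models, while three separate none. With affine predictors, three categories suffice under any link for the standard unbounded families, counts included. Both statements identify bipartite DAGs in full. An exact description of the reversible laws on bounded or discrete supports remains open.

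\end{document}
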